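# Tight Multiplicative-Additive Guarantees for Submodular Maximization under Submodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCSK-C problem asks for a set $S$ of at most $k$ out of $n$ elements that maximizes a monotone submodular function $f$ while keeping a submodular cost $g(S)$ within a budget $\theta$. Padmanabhan, Zhu, Basu and Pavan proved that the greedy algorithm attains $(1-1/e)\mathrm{OPT}-A$. Their computable error $A$ compares the marginal gains available under the budgets $2\theta$ and $\theta$.

We strengthen this theorem in two respects, both optimal in the value-oracle model. First, the relaxed budget $2\theta$ can be lowered to $(1+\varepsilon)\theta$ using $O(kn^{\lceil 1/\varepsilon\rceil})$ queries, and the exponent cannot be reduced. The resulting error $A'$ is computable and never exceeds $A$. Second, our solution has value at least $(1-\lambda e^{1/\lambda-2})\mathrm{OPT}-\lambda A'$ for every $\lambda\in[1/2,1]$, whereas only $\lambda=1$ was known. No algorithm with polynomially many queries improves any point of this curve. We determine the optimal curve for every curvature of $f$. We also give a second computable error, which vanishes whenever the cost is modular.

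## 1 INTRODUCTION

Let $V$ have $n$ elements, and write $f(v|S)=f(S+v)-f(S)$, where $S+v=S\cup\{v\}$. The function $f$ is *submodular* if $f(v|S)\ge f(v|T)$ whenever $S\subseteq T$ and $v\notin T$. Under a cardinality constraint, greedy selection approximates the maximum of a monotone submodular function within $1-1/e$ [Nemhauser et al., 1978]. If $f$ has *curvature at most* $c\in(0,1]$, meaning that $f(v|V\setminus\{v\})\ge(1-c)f(\{v\})$ for all $v$, the factor rises to $(1-e^{-c})/c$ [Conforti and Cornuéjols, 1984]. The choice $c=1$ is always valid.

**The SCSK-C Problem.** We have value oracles for monotone submodular functions $f$ and $g$ with $f(\emptyset)=g(\emptyset)=0$. A set $S$ is *feasible* if $|S|\le k$ and $g(S)\le\theta$. We write $O$ for a feasible set maximizing $f$, and $\mathrm{OPT}=f(O)$. Algorithms must always return feasible sets.

**Computable Guarantees.** Polynomially many queries do not suffice for a constant factor [Iyer and Bilmes, 2013]. Padmanabhan et al. [2023] therefore allowed an additive error that the algorithm itself reports. Define the maximum constrained gain

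$$\mathrm{MCG}(S,\gamma)=\max\{f(v|S): v\in V,\ g(S+v)\le\gamma\},$$

with $\max\emptyset=0$. Their Basic Greedy algorithm starts from $X_0=\emptyset$ and obtains $X_{i+1}$ by adding an element that attains $\mathrm{MCG}(X_i,\theta)$. Their main theorem states that

$$f(X_k)\ge(1-1/e)\mathrm{OPT}-A_1,\qquad A_1=\sum_{i=1}^{k-1}\big[\mathrm{MCG}(X_i,2\theta)-\mathrm{MCG}(X_i,\theta)\big].\tag{1}$$

They also refine the factor to $\frac1c(1-(1-c/k)^k)$.

The error $A_1$ charges for elements that overshoot the budget by as much as 100%, and it is subtracted in full. We determine how far each of these two losses can be reduced.

**Our Contributions.** The results are stated in terms of the function

$$d_c(\lambda)=\begin{cases}\lambda, & 0\le\lambda\le\frac1{1+c},\\[2pt] \frac1c\left(1-\lambda e^{1/\lambda-1-c}\right), & \frac1{1+c}\le\lambda\le1,\\[2pt] \frac1c(1-e^{-c}), & \lambda\ge1.\end{cases}$$

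*Lowering the relaxed budget.* For each integer $r$ with $1\le r\le k$, a deterministic algorithm with $O(kn^r)$ queries returns a feasible set $X$ and an error $A_r\le A_1$. This error is bounded by a sum as in (1), with $(1+1/r)\theta$ in place of $2\theta$ (Theorem 2). Any smaller relaxed budget requires $\Omega(n^{r+1})$ queries (Theorem 1). Thus (1) is the first level of a hierarchy whose query exponents are all tight.

*The optimal price of the error.* The same set satisfies

$$f(X)\ge d_c(\lambda)\,\mathrm{OPT}-\lambda A_r\qquad\text{for all }\lambda\ge0.$$

Already for $r=c=1$, this is strictly stronger than (1) whenever $A_1>0$. For no $c$ and $\lambda$ can the constant $d_c(\lambda)$ be increased with polynomially many queries (Theorem 3).

*An error for binding budgets.* Errors built from MCG can be large even when $g$ is modular. Theorem 4 gives a different computable error, which measures only what is gained from the discounts in $g$. Section 4 carries the main guarantee over to maximizing $f-g$.

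**Prior and Related Work.** The closest result is (1), which to our knowledge has not been improved. Iyer and Bilmes [2013] give bicriteria algorithms and a data-dependent factor for greedy. That factor involves a parameter which Padmanabhan et al. show is NP-hard to compute. Srivastava and Teng [2026] treat supermodular costs. Computable upper bounds on the optimum are known for cardinality constraints [Balkanski et al., 2021] and modular budgets [Tang et al., 2021, Zhang et al., 2026]. Greedy selection with additive errors, charged in full, also appears in Streeter and Golovin [2008].

We borrow several techniques. Enumerating a few optimal elements is standard for knapsack constraints [Sviridenko, 2004, Kulik et al., 2013]. Separating greedy choices inside and outside $O$ is due to Conforti and Cornuéjols [1984], and the objective in Theorem 3 is modeled on their tight examples. Our hard costs are hidden-set functions in the style of Goemans et al. [2009] and Svitkina and Fleischer [2011]. The penalty in Theorem 4 is a pessimistic estimator [Raghavan, 1988], related to the multiplicative updates of Azar and Gamzu [2012].

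## 2 HARDNESS OF SMALLER RELAXED BUDGETS

Call an instance *$\varepsilon$-separated* if no set has cost in $(\theta,(1+\varepsilon)\theta]$. On such an instance, $\mathrm{MCG}(S,(1+\varepsilon)\theta)=\mathrm{MCG}(S,\theta)$ for every $S$. Any version of (1) with relaxed budget $(1+\varepsilon)\theta$ therefore has zero error there, whichever sets and coefficients it uses. We show what this costs in queries.

Let $W$ have $N$ elements, let $1\le p<b\le N$ be integers, and let $R$ be a uniformly random $b$-subset of $W$. For $S\subseteq W$, define

$$g_R(S)=\min\big\{|S\setminus R|+\min\{|S\cap R|,p\},\ p+1\big\}.$$

This is the rank function of a truncated partition matroid, so it is monotone and submodular. We have $g_R(S)\le p$ exactly when $|S|\le p$ or $S\subseteq R$. Call $S$ *revealing* if $S\subseteq R$ and $|S|>p$.

**OBSERVATION 1.** *An algorithm that learns about $R$ only through at most $Q$ queries to $g_R$ outputs a revealing set with probability at most $(Q+1)(b/N)^{p+1}$.*

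*Proof.* On non-revealing sets, $g_R$ agrees with $g_0(S)=\min\{|S|,p+1\}$. Fix the random bits and run the algorithm against $g_0$, allowing at most $Q$ queries. The queries and the output form at most $Q+1$ sets that do not depend on $R$. Each is revealing with probability at most $(b/N)^{p+1}$. If none is, the run against $g_R$ is identical. □

**THEOREM 1.** *Let $\varepsilon,d\in(0,1)$, $r=\lceil1/\varepsilon\rceil$, $b=\lceil2r/d\rceil$ and $n\ge k\ge b$. Suppose that a randomized algorithm with at most $Q$ queries achieves $\mathbb E f(X)\ge d\cdot\mathrm{OPT}$ on all $\varepsilon$-separated instances with these $n$ and $k$. Then $Q+1\ge\frac d2(n/b)^r$.*

*Proof.* Take $W=V$, $f(S)=|S|$, $g=g_R$ and $\theta=p=r-1$. Costs are integers and $\varepsilon p<1$, so the instance is $\varepsilon$-separated. Its optimum is $b$, and a feasible non-revealing set has value at most $p\le db/2$. Observation 1 gives
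$$db\le db/2+b(Q+1)(b/n)^r.\qquad□$$

## 3 SEEDED GREEDY ALGORITHM FOR SCSK-C

The budget $2\theta$ appears in (1) because one element of $O$ may have marginal cost $\theta$. Once a few suitable elements of $O$ are fixed, however, all its other elements become cheap. Algorithm 1 therefore runs greedy from every small seed $Z$. Ties are broken by a fixed rule.

**Algorithm 1** Seeded Greedy at level $r$

1. For $j=1,\dots,r$ and each feasible $Z$ with $|Z|=j-1$:
   - Set $X^Z_{j-1}=Z$.
   - For $i=j-1,\dots,k-1$, obtain $X^Z_{i+1}$ from $X_i^Z$ by adding an element that attains $\mathrm{MCG}(X^Z_i,\theta)$. If there is none, keep the set unchanged.
   - Compute
   $$\mathrm{Err}(Z)=\sum_{i=j}^{k-1}\big[\mathrm{MCG}(X^Z_i,(1+1/j)\theta)-\mathrm{MCG}(X^Z_i,\theta)\big].$$
2. Let $X$ be the most valuable of the sets $X^Z_k$.
3. For each $j$, let $H_j$ be the maximum of $f(X_k^Z)+\mathrm{Err}(Z)$ over seeds of size $j-1$.
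4. Return $X$ and $A_r=\max\{0,\ \min_{j\le r}H_j-f(X)\}$.

At level 1, this is Basic Greedy with the error in (1).

**THEOREM 2.** *Let $1\le r\le k$, and let $f$ have curvature at most $c$. Algorithm 1 returns a feasible set $X$, at least as valuable as the Basic Greedy solution, such that*

$$f(X)\ge d_c(\lambda)\,\mathrm{OPT}-\lambda A_r\qquad\text{for every }\lambda\ge0.\tag{2}$$

*For $\lambda=1$, the factor may be replaced by $\frac1c(1-(1-c/k)^k)$. The errors satisfy $A_r\le A_{r-1}\le\dots\le A_1$ and*

$$A_r\le\max_{Z\text{ feasible},\,|Z|=r-1}\ \sum_{i=r}^{k-1}\big[\mathrm{MCG}(X^Z_i,(1+1/r)\theta)-\mathrm{MCG}(X^Z_i,\theta)\big].\tag{3}$$

*Proof.* Every set constructed is feasible, and the empty seed gives the Basic Greedy solution. Raising $r$ cannot decrease $f(X)$ or increase $\min_jH_j$, so the errors are non-increasing. Inequality (3) follows from $f(X)\ge f(X_k^Z)$ and the definition of $H_r$.

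It suffices to prove (2) for $\lambda\le1$. Let $j$ minimize $H_j$. If $|O|<j$, then $O$ is itself a seed and $f(X)=\mathrm{OPT}$. So assume $|O|\ge j$.

**CLAIM 1.** *There is a set $Z\subseteq O$ of size $j-1$ with $g(o|Z)\le\theta/j$ for all $o\in O\setminus Z$.*

To see this, choose $j-1$ elements of $O$ one at a time, always taking one of largest marginal cost. Fix $o\in O\setminus Z$. By submodularity, each chosen element had marginal cost at least $g(o|Z)$. Hence $\theta\ge g(Z+o)\ge j\cdot g(o|Z)$, as claimed.

Consider the run from this seed, and drop the superscript $Z$. Put

$$a_i=f(X_{i+1})-f(X_i)=\mathrm{MCG}(X_i,\theta).$$

Let $\delta_{j-1}=0$, and for $i\ge j$ let $\delta_i$ be the term of $\mathrm{Err}(Z)$ with index $i$. For $j-1\le i<k$, we have

$$f(o|X_i)\le a_i+\delta_i\qquad\text{for all }o\in O\setminus X_i.\tag{4}$$

For $i=j-1$, this holds because $g(Z+o)\le\theta$. For $i\ge j$, it holds because

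$$g(X_i+o)\le g(X_i)+g(o|Z)\le(1+1/j)\theta.$$

Let $N_i$ be the total gain of the rounds that added the elements of $X_i\setminus O$. Define

$$\rho_i=\mathrm{OPT}-f(X_i)+(1-c)N_i,\qquad K_i=k-|X_i\cap O|.$$

Submodularity and the curvature bound give

$$f(O\cup X_i)\ge\mathrm{OPT}+(1-c)\sum_{v\in X_i\setminus O}f(\{v\})\ge\mathrm{OPT}+(1-c)N_i.$$

Since $|O\setminus X_i|\le K_i$, inequality (4) yields

$$\rho_i\le f(O\cup X_i)-f(X_i)\le\sum_{o\in O\setminus X_i}f(o|X_i)\le K_i(a_i+\delta_i).$$

A round that adds a new element of $O$ changes $(\rho_i,K_i)$ to $(\rho_i-a_i,K_i-1)$. Every other round changes it to $(\rho_i-ca_i,K_i)$. The next claim, proved in Appendix A.1, solves such recurrences.

**CLAIM 2.** *Let $\lambda\in[0,1]$, $\rho_0\ge0$ and $K_0=m\ge1$. Suppose that for $0\le i<m$ we have $a_i,\delta_i\ge0$, $\rho_i\le K_i(a_i+\delta_i)$, and*

$$(\rho_{i+1},K_{i+1})\in\{(\rho_i-ca_i,K_i),\ (\rho_i-a_i,K_i-1)\}.$$

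*Then $\sum_{i<m}(a_i+\lambda\delta_i)\ge d_c(\lambda)\rho_0$. For $\lambda=1$, the factor may be replaced by $\frac1c(1-(1-c/m)^m)$.*

Our run has $m=k-j+1=K_{j-1}$ rounds. Shifting indices and applying the claim gives

$$f(X_k)+\lambda\,\mathrm{Err}(Z)\ge f(Z)+d_c(\lambda)\big(\mathrm{OPT}-f(Z)\big)\ge d_c(\lambda)\mathrm{OPT}.$$

Although the algorithm cannot identify $Z$, its output satisfies

$$f(X)+\lambda A_r\ge(1-\lambda)f(X)+\lambda H_j\ge f(X_k)+\lambda\,\mathrm{Err}(Z).$$

This proves (2). The refinement for $\lambda=1$ follows in the same way, since $(1-c/m)^m\le(1-c/k)^k$. □

### 3.1 THE NEW ERROR: COMPUTATION, INTERPRETATION AND TIGHTNESS

**Computation.** There are $O(n^{r-1})$ seeds. One scan of $V$ yields both constrained gains of a round, so $X$ and $A_r$ together take $O(kn^r)$ queries. The algorithm needs neither $c$ nor $\lambda$.

With $r=\lceil1/\varepsilon\rceil$, the relaxed budget in (3) is at most $(1+\varepsilon)\theta$. By Theorem 1, this query count is optimal up to a constant factor for every fixed $\varepsilon<1$ and fixed $k\ge4r$.

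**Interpretation.** Take $c=1$. Since $d_1'(1)=0$, whenever $A_1>0$ some $\lambda<1$ makes (2) strictly stronger than (1). For example, if $A_1=\mathrm{OPT}/2$, then (1) guarantees about $0.132\,\mathrm{OPT}$, while $\lambda=0.6$ guarantees $0.27\,\mathrm{OPT}$. The choice $\lambda=1/2$ gives

$$f(X)\ge\tfrac12(\mathrm{OPT}-A_r).$$

The gain from seeding can be unbounded. Consider the instances in the proof of Theorem 1 with $|R|=k<n$. Basic Greedy may stop at value $r-1$, although $\mathrm{OPT}=k$. At level $r$, Algorithm 1 reports zero error on them.

**Monotonicity of the cost.** Theorem 2 uses monotonicity of $g$ only to ensure that subsets of $O$ with at most $r$ elements are within budget. Padmanabhan et al. do not list monotonicity of $g$ as a hypothesis, but their proof uses this same property for $r=1$.

Without it, (1) fails. Take $n=k=2$, $\theta=1$ and $f(S)=|S|$, and let $g$ equal 3 on singletons and 0 elsewhere. Greedy returns $\emptyset$ with zero error, while $\mathrm{OPT}=2$.

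**Tightness.** The trade-off in (2) is optimal among all efficient algorithms. We prove this for the largest error $A_1$, which implies it for every $A_r$.

**THEOREM 3.** *Let $c\in(0,1]$, $\lambda\ge0$ and $d>d_c(\lambda)$. No randomized algorithm with at most $2^{n^{1/4}}$ queries achieves $\mathbb Ef(X)\ge d\cdot\mathrm{OPT}-\lambda A_1$ on all sufficiently large instances in which $f$ has curvature at most $c$.*

*If $2\theta$ is replaced by $(1+\varepsilon)\theta$ in the definition of $A_1$, for a fixed $\varepsilon\in(0,1)$, the same holds for every $d>0$.*

The proof is in Appendix A.2. The second statement explains why the sets in (3) must differ from those in (1): along the Basic Greedy sets alone, the constant 2 cannot be lowered.

The first statement also has a consequence for curvature. Under a cardinality constraint alone, one can approach the factor $1-c/e$ [Sviridenko et al., 2017]. For $c<1$, that factor is unattainable here with any constant multiple of the error.

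### 3.2 EXTENSION TO BINDING BUDGETS

Suppose that $f(S)=g(S)=|S|$, that $\theta\ge r$ is an integer, and that $k=2\theta\le n$. Then $A_r=\mathrm{OPT}$, although the instance is trivial. We now construct an error that vanishes for every modular cost.

Fix $\sigma\in(0,1/3]$ with $1/\sigma$ an integer, and put $s=\sigma^{-4}$ and $m=k-s$. If $m<2$, exhaustive search takes polynomial time, so assume $m\ge2$. In this subsection, a *seed* is a feasible set $Z$ with $|Z|=s$ and $f(Z)>0$. Define

$$V_Z=\{v: g(Z+v)\le\theta,\ f(v|Z)\le f(Z)/s\},$$

which contains $Z$. For $Z\subseteq S\subseteq V_Z$, let

$$\bar g(S)=\frac{g(S)-g(Z)}{\theta-g(Z)}.$$

If $g(Z)=\theta$, all these sets cost $\theta$, and we put $\bar g=0$. In either case, $g(S)\le\theta$ exactly when $\bar g(S)\le1$.

Consider maximizing $\sum_vx_vf(v|S)$ over $x\in[0,1]^{V_Z}$ with $\sum_vx_v\le m$. Let $\mathrm{Unit}(S)$ and $\mathrm{Bulk}(S)$ be the optimal values under the respective additional constraints

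$$\sum_vx_v\,\bar g(v|S)\le1\qquad\text{and}\qquad\int_0^1\big[\bar g(S\cup\{v:x_v>\tau\})-\bar g(S)\big]\,d\tau\le1.$$

The first constraint prices elements separately, and the second prices them jointly. Submodularity gives $\mathrm{Unit}(S)\le\mathrm{Bulk}(S)$, with equality for modular $g$.

Both values are computable in polynomial time for rational-valued oracles. The integral is the Lovász extension of a submodular function. It is therefore a maximum of finitely many linear functions, and a maximizing one is found by sorting $x$ [Lovász, 1983]. This gives a polynomial-time separation oracle, which suffices for linear optimization [Grötschel et al., 1988].

The algorithm is greedy with a penalty for spending the budget too early. For a weight $M>0$, put

$$\pi_i(S)=\exp\!\big(\sigma^{-2}[\bar g(S)-\sigma-(1-\sigma)i/m]\big),\qquad\Phi_i(S)=f(S)-M\pi_i(S).$$

We count operations on these real numbers at unit cost.

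**Algorithm 2** Paced Greedy

1. For each seed $Z$, start with $M=f(Z)$ and do the following.
   - Set $Y_0=Z$. For $i=0,\dots,m-1$, let $Y_{i+1}=Y_i+v$, where $v\in V_Z$ maximizes $\Phi_{i+1}(Y_i+v)$.
   - As soon as a set exceeds the budget, double $M$ and restart from $Z$.
   - For the completed run, compute
   $$U_Z=\min_{i<m}[f(Y_i)+\mathrm{Bulk}(Y_i)],\qquad B_Z=\frac1m\sum_{i<m}[\mathrm{Bulk}(Y_i)-\mathrm{Unit}(Y_i)].$$
2. Let $X$ be the best among the final sets of completed runs and the feasible sets of size at most $s$.
3. Return $X$ and $B=B_Z$ for a seed maximizing $U_Z$. If there is no seed, take $B=0$.

**THEOREM 4.** *For fixed $\sigma$, Algorithm 2 runs in polynomial time and returns a feasible $X$ with*

$$f(X)\ge(d_1(\lambda)-9\sigma)\,\mathrm{OPT}-\lambda B\qquad\text{for every }\lambda\in[0,1].$$

The proof is in Appendix A.3. For modular $g$ we have $B=0$, which recovers the known factor arbitrarily close to $1-1/e$ [Kulik et al., 2013]. The better of the outputs of Algorithms 1 and 2 satisfies both Theorem 2 and Theorem 4.

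## 4 CONSEQUENCE FOR DIFF-C

The DIFF-C problem is to maximize $f(S)-g(S)$ subject to $|S|\le k$. Padmanabhan et al. reduce it to SCSK-C by trying every integer budget. We use their reduction with a grid of polynomial size. For $\eta\in(0,1]$, let

$$\Theta=\{0\}\cup\{(1+\eta)^jg(\{v\}):v\in V,\ 0\le j\le\lceil\log_{1+\eta}k\rceil\}.$$

Run Algorithm 1 for each $\theta\in\Theta$, and write $A_r(\theta)$ for its error. Let $G$ maximize $f-g$ among the outputs and $\emptyset$.

**THEOREM 5.** *If $T$ is optimal for DIFF-C and $f$ has curvature at most $c$, then for every $\lambda\ge0$,*

$$f(G)-g(G)\ge(d_c(\lambda)-\eta)f(T)-g(T)-\lambda\max_{\theta\in\Theta}A_r(\theta).$$

*Proof.* The case $T=\emptyset$ is immediate. Otherwise, let $v$ be a costliest element of $T$, so that $g(\{v\})\le g(T)\le k\,g(\{v\})$. Some $\theta\in\Theta$ then lies in $[g(T),(1+\eta)g(T)]$. By Theorem 2, the output for this budget has value at least $d_c(\lambda)f(T)-\lambda A_r(\theta)$. Its cost is at most $g(T)+\eta g(T)$. Finally, $g(T)\le f(T)$, because $T$ is at least as good as $\emptyset$. □

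## 5 CONCLUSIONS

For guarantees built from constrained marginal gains, we determined the query exponent needed for each relaxed budget. We also determined the best constant factor for each coefficient of the error. Our upper and lower query bounds differ by a factor of order $k$, and we do not know whether the trade-off in Theorem 4 is optimal for the error $B$.

## A DEFERRED PROOFS

### A.1 Proof of Claim 2

The case $\lambda=0$ is trivial, so let $\lambda>0$. Put $\psi(y)=\min\{\lambda,1-cy\}$. For integers $K\ge0$, define

$$D_K(0)=0,\qquad D_K(j+1)=D_K(j)+\psi(D_K(j))/K\quad(0\le j<K).$$

By induction, every increment lies in $[0,\lambda/K]$, so $0\le D_K(j)\le\lambda$. For $K\ge1$, the map $y\mapsto Ky+\psi(y)$ is non-decreasing.

**Comparing $K$ with $K-1$.** We first show that

$$K\,D_K(j+1)\le\lambda+(K-1)D_{K-1}(j)\qquad(0\le j<K).\tag{5}$$

Equality holds for $j=0$. Suppose that (5) holds for some $j\le K-2$. Put $y=D_{K-1}(j)$ and $z=(\lambda+(K-1)y)/K$. Then $D_K(j+1)\le z$ and $y\le z$. Since $\psi$ is non-increasing,

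$$K\,D_K(j+2)\le Kz+\psi(z)\le\lambda+(K-1)y+\psi(y)=\lambda+(K-1)D_{K-1}(j+1).$$

**Backward induction.** Note that $K_i\ge m-i$. Let $T_i=\sum_{l=i}^{m-1}(a_l+\lambda\delta_l)$. We show that

$$T_i\ge D_{K_i}(m-i)\,\rho_i.$$

This is clear if $i=m$ or $\rho_i\le0$. Otherwise, write $K=K_i$ and $j=m-i-1$. For every $\mu\in[0,\lambda]$,

$$a_i+\lambda\delta_i\ge(1-\mu)a_i+\mu\rho_i/K.$$

If the next pair is $(\rho_i-ca_i,K)$, take $y=D_K(j)$ and $\mu=\psi(y)$. The induction hypothesis gives

$$T_i\ge(1-\mu-cy)a_i+(y+\mu/K)\rho_i\ge D_K(j+1)\rho_i.$$

If the next pair is $(\rho_i-a_i,K-1)$, take $y=D_{K-1}(j)$ and $\mu=\lambda-y$. The induction hypothesis and (5) give

$$T_i\ge(1-\lambda)a_i+\frac{\lambda+(K-1)y}{K}\rho_i\ge D_K(j+1)\rho_i.$$

Hence $T_0\ge D_m(m)\rho_0$.

**Evaluating the factor.** For $\lambda=1$, the recursion is linear, and $D_m(m)=\frac1c(1-(1-c/m)^m)$. In general, put $t_0=(1-\lambda)/(c\lambda)$ and

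$$\phi(t)=\begin{cases}\lambda t,&0\le t\le t_0,\\ \frac1c(1-\lambda e^{-c(t-t_0)}),&t\ge t_0.\end{cases}$$

This function is concave, with $\phi(0)=0$, $\phi'=\psi(\phi)$ and $\phi(1)=d_c(\lambda)$. If $D_m(j)\ge\phi(j/m)$, then monotonicity of $y\mapsto y+\psi(y)/m$ and concavity of $\phi$ give

$$D_m(j+1)\ge\phi(j/m)+\phi'(j/m)/m\ge\phi((j+1)/m).$$

Thus $D_m(m)\ge d_c(\lambda)$. □

### A.2 Proof of Theorem 3

**The instance.** Fix $t\in[0,1]$ and let $k\to\infty$. Put

$$\ell=\max\{1,\lfloor tk\rfloor\},\qquad q=1-c/k,\qquad p=\lceil\sqrt k\rceil.$$

The ground set is the disjoint union of $P=\{u_0,\dots,u_{\ell-1}\}$ and a set $W$ of size $k^2$. Define

$$w(S)=\sum_{u_i\in S}q^i/k,\qquad y(S)=\min\{1,|S\cap W|/k\}.$$

Both take values in $[0,1]$. For a uniformly random $k$-subset $R$ of $W$, set $\theta=p$ and

$$\begin{aligned}f(S)&=(1-c)\Big(w(S)+\frac{|S\cap W|}{k}\Big)+c\big[1-(1-w(S))(1-y(S))\big]+\frac{\mathbf 1[u_0\in S]}k,\\ g(S)&=p\cdot\mathbf 1[S\cap P\ne\emptyset]+g_R(S\cap W).\end{aligned}$$

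The bracketed function has marginal gain $w(\{u\})(1-y(S))$ for $u\in P\setminus S$, and $(1-w(S))\,y(v|S)$ for $v\in W\setminus S$. These gains are non-negative and non-increasing in $S$. Hence $f$ is monotone and submodular, as is $g$. The two modular terms of $f$ contribute at least $(1-c)f(\{v\})$ to every marginal gain of an element $v$, so the curvature is at most $c$.

The feasible sets are the subsets of $P$, the subsets of $R$, and the subsets of $W$ of size at most $p$. In particular, $\mathrm{OPT}\ge f(R)=1$.

**Its error.** Basic Greedy first takes $u_0$, after which no element of $W$ is affordable. It continues with $u_1,\dots,u_{\ell-1}$ and then stalls.

At $\{u_0,\dots,u_{i-1}\}$, where $1\le i\le\ell$, each element of $W$ has gain $q^i/k$ and raises the cost to $p+1\le2\theta$. For $i<\ell$, this gain equals that of $u_i$. So only the stalled rounds contribute to the error, and

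$$A_1=(k-\ell)q^\ell/k\longrightarrow(1-t)e^{-ct}.$$

**What an algorithm can find.** The function $f$ does not depend on $R$, and a query to $g$ is answered by one query to $g_R$. Since $n\le2k^2$, there are at most $4^p$ queries. By Observation 1, the output is revealing with probability at most $(4^p+1)k^{-p-1}=o(1)$.

A revealing output has value at most 1, and any other feasible output has value at most $\max\{f(P),p/k\}$. Therefore

$$\mathbb Ef(X)\le\frac{1-e^{-ct}}c+o(1).$$

The assumed guarantee forces

$$d\le\frac{1-e^{-ct}}c+\lambda(1-t)e^{-ct}.$$

Choose $t=0$ if $\lambda\le1/(1+c)$, choose $t=1$ if $\lambda\ge1$, and choose $t=(1+c-1/\lambda)/c$ otherwise. In each case the right side equals $d_c(\lambda)$, a contradiction.

**The second statement.** Take $t=0$, choose $\theta>p/(1-\varepsilon)$, and replace the cost by

$$g(S)=\theta\,\mathbf 1[S\cap P\ne\emptyset]+(\theta-p)\,\mathbf 1[S\cap W\ne\emptyset]+g_R(S\cap W).$$

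The feasible sets are unchanged, so $\mathbb Ef(X)=o(1)$ while $\mathrm{OPT}\ge1$. Basic Greedy stalls at $\{u_0\}$. Adding an element of $W$ would raise the cost to $2\theta-p+1>(1+\varepsilon)\theta$. The modified error is therefore zero, which rules out every $d>0$. □

### A.3 Proof of Theorem 4

**Termination.** Consider any run, and abbreviate $\Phi_i(Y_i)$ by $\Phi_i$. Choosing $v\in Z$ leaves the set unchanged and lowers the penalty, so $\Phi_{i+1}\ge\Phi_i$. Also,

$$\Phi_0=f(Z)-Me^{-1/\sigma}\ge-\sigma M.$$

Suppose that $Y_{i+1}$ is the first set to exceed the budget. Then $\pi_{i+1}(Y_{i+1})>1$. The last gain is at most $f(Z)/s\le f(Y_i)$, so

$$-\sigma M\le\Phi_{i+1}\le2f(Y_i)-M.$$

Hence $M\le3f(Y_i)$. Since $f(Y_i)\le kf(Z)$, there are $O(\log k)$ restarts per seed. Since $Y_i$ is feasible, the completed run has $M\le6\,\mathrm{OPT}$. Its final set is within budget and has at most $s+m=k$ elements. There are at most $n^s$ seeds, so the running time is polynomial.

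**An upper bound on the optimum.** If $|O|\le s$ or $\mathrm{OPT}=0$, the output is optimal. Otherwise, choose $s$ elements of $O$ greedily by marginal value. They form a seed $Z^*$. Each chosen element had gain at least $f(o|Z^*)$ for every remaining $o\in O$, so $O\subseteq V_{Z^*}$.

At every set $Y_i$ of the completed run from $Z^*$,

$$\bar g(Y_i\cup O)-\bar g(Y_i)\le\bar g(O)-\bar g(Y_i\cap O)\le1.$$

The indicator vector of $O\setminus Z^*$ is therefore feasible for $\mathrm{Bulk}(Y_i)$. This gives $\mathrm{OPT}\le f(Y_i)+\mathrm{Bulk}(Y_i)$, and so $U_{Z^*}\ge\mathrm{OPT}$.

From now on, consider the completed run from the seed $Z$ selected in Step 3. Put $U=U_Z\ge\mathrm{OPT}$.

**Progress in one round.** Let $x$ attain $\mathrm{Unit}(Y_i)$. Call $v$ *light* if $\bar g(v|Y_i)\le\sigma^3$. The other elements have total $x$-mass at most $\sigma^{-3}$, and each has gain at most $\sigma^4f(Z)$. They contribute at most $\sigma U$ to $\mathrm{Unit}(Y_i)$.

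For the analysis, make one random choice. Select each light $v$ with probability $(1-2\sigma)x_v/m$, and select an element of $Z$ with the remaining probability. Then

$$m\,\mathbb E f(v|Y_i)\ge(1-2\sigma)\mathrm{Unit}(Y_i)-\sigma U.$$

For $0\le z\le\sigma$, we have $e^z\le1+(1+\sigma)z$. Applying this with $z=\sigma^{-2}\bar g(v|Y_i)$, and using $m\ge2$, gives

$$\frac{\mathbb E\,\pi_{i+1}(Y_i+v)}{\pi_i(Y_i)}\le\exp\!\Big(\frac{(1+\sigma)(1-2\sigma)-(1-\sigma)}{\sigma^2m}\Big)=e^{-2/m}\le1-\frac1m.$$

The algorithm's choice is at least as good as this random one. With $a_i=\Phi_{i+1}-\Phi_i\ge0$, we obtain

$$ma_i\ge(1-2\sigma)\mathrm{Unit}(Y_i)-\sigma U+M\pi_i(Y_i).$$

Let $\Gamma_i=\mathrm{Bulk}(Y_i)-\mathrm{Unit}(Y_i)\ge0$. By the definition of $U$, we have $\mathrm{Unit}(Y_i)\ge U-f(Y_i)-\Gamma_i$. The right side is at most $U$, so multiplying it by $1-2\sigma$ lowers it by at most $2\sigma U$. Hence

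$$ma_i\ge U-\Phi_i-\Gamma_i-3\sigma U.$$

**Summing the rounds.** Apply Claim 2 with $c=1$, $K_i=m$, $\rho_i=U-\Phi_i$ and $\delta_i=(\Gamma_i+3\sigma U)/m$. Here $\rho_0\ge0$, because $\Phi_0\le f(Z)\le U$. We get

$$\Phi_m-\Phi_0+\lambda(B+3\sigma U)\ge d_1(\lambda)(U-\Phi_0).$$

Since $f(X)\ge\Phi_m$ and $\Phi_0\ge-6\sigma U$, it follows that

$$f(X)\ge(d_1(\lambda)-9\sigma)U-\lambda B.$$

If $d_1(\lambda)\ge9\sigma$, we may replace $U$ by $\mathrm{OPT}$. Otherwise, the asserted bound is non-positive and holds trivially. □
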